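# The welfare cost of bundling licensed and unlicensed wireless service among incumbents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Service providers (SPs) that bundle licensed and unlicensed access can soften price competition by limiting the share of traffic sent to the unlicensed band. Wang and Berry showed that this costs at most half of the social welfare when demand and congestion are linear, there are infinitely many identical SPs, and unlicensed bandwidth is infinite. We bound the loss in finite markets. As in their result, there are no entrants, and a common share is chosen to maximize total profit. For linear congestion, any number of SPs and arbitrary bandwidths, at least 1/3 of the first-best welfare is retained under smooth concave demand, and at least 1/2 under linear demand. Both constants are best possible. For identical SPs the bounds extend to convex congestion satisfying a growth condition, and we find the best constants for each power congestion function. We also give profit guarantees that allow unequal SPs, general convex congestion and mixed equilibria.

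## I. Introduction

Wireless service providers (SPs) carry much of their traffic on unlicensed spectrum. When access to such a band is sold separately, competition drives its price to zero, and adding the band can even lower social welfare [2]. Wang and Berry [1] showed that bundling changes this picture. In their model each SP charges one price for a service that uses the unlicensed band for a fraction $\alpha$ of the time and the SP's licensed band otherwise.

If the SPs control $\alpha$, they may leave unlicensed spectrum underused to keep prices high. Theorem 14 of [1] computes the resulting welfare gap and shows that at least half of the welfare survives. It assumes linear demand, linear congestion and identical SPs, and it lets both the number of SPs and the unlicensed bandwidth tend to infinity. The gap in finite markets is studied there numerically, and unequal SPs are left open. The later work on such markets that we know of treats other questions, such as duty cycles [3] and learning [4].

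For price competition on separate congestible resources, pure equilibria retain 5/6 of the optimal welfare under inelastic demand [5] and 2/3 under concave demand [7]; see also [6]. These bounds do not apply here, for two reasons. First, choosing $\alpha$ acts like choosing capacity, and congestible firms gain by restricting capacity [8]. Second, the unlicensed band creates congestion spillovers, which in general Cournot models rule out any constant bound [9].

We consider $M\ge2$ incumbents with total licensed bandwidth $B$, an unlicensed band of width $W$, smooth concave demand and no entrants. We first hold $\alpha$ fixed. For any convex congestion and $W\ge B$, some $\alpha$ gives every SP at least $W/(2B)$ times its unbundled profit, in every equilibrium.

We then let the SPs choose a common $\alpha$ to maximize total profit. Our main result, Theorem 2, covers linear congestion with every $M$, every $W$ and all licensed bandwidths. It guarantees more than 1/3 of the first-best welfare, and more than 1/2 when demand is linear. For identical SPs with congestion $z^d$, $1\le d\le M$, the corresponding guarantees are $\frac{2d}{3(d+1)}$ and $\frac{3d+1}{4(d+1)}$. A formula for the limiting gap, which contains Theorem 14 of [1], shows that none of these constants can be improved uniformly in $M$.

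Section II gives the model. Sections III and IV treat fixed and controllable $\alpha$. Section V gives numerical values and Section VI concludes. Proofs are in the appendices.

## II. System model

We use the model of [1] without entrants. SP $i\in\{1,\dots,M\}$ has licensed bandwidth $B_i>0$. Let $B=\sum_iB_i$ and $\beta_i=B_i/B$, and let $0<W<\infty$.

The inverse demand $P$ is concave and twice continuously differentiable on $[0,\infty)$, with $P(0)>0$ and $P'<0$. Its zero is denoted by $q_0$. The congestion function $g$ is convex and continuously differentiable, with $g(0)=0$ and $g'>0$ on $(0,\infty)$. We let $d\ge1$ be any number such that
$$zg'(z)\ge d\,g(z)\quad\text{for all }z\ge 0.$$
Convexity always allows $d=1$. Linear congestion means $g(z)=z$, since other slopes can be absorbed into the bandwidths.

SP $i$ announces a price $p_i\ge0$, serves a mass $x_i$ and earns $p_ix_i$. With $Q=\sum_ix_i$, its delivered price is
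$$p_i+(1-\alpha)\,g\Big(\frac{(1-\alpha)x_i}{B_i}\Big)+\alpha\, g\Big(\frac{\alpha Q}{W}\Big).$$
Customers are in Wardrop equilibrium: this quantity is at least $P(Q)$, with equality if $x_i>0$. Total profit is $\Pi=\sum_ip_ix_i$, customer surplus is $CS(Q)=\int_0^Q(P(q)-P(Q))\,dq$, and social welfare is $SW=CS+\Pi$. At $\alpha=1$ all services are identical and profit is competed away, so we take $\alpha\in[0,1)$.

We will write
$$h(z)=zg(z),\quad t(z)=z^2g'(z),\quad R(q)=qP(q),\quad Z(q)=-q^2P'(q).$$
Thus $zh'=h+t$, $t\ge dh$ and $qR'=R-Z$.

### A. Unbundled access

Without bundling, each SP prices the two bands separately. With at least two SPs, the equilibrium price of unlicensed service is zero ([2]; see [1, Lemma 1]). By the *unbundled profit* of an SP we mean its profit in any Wardrop outcome in which unlicensed service is free.

### B. Planner and monopolist

Since $h$ is convex, the congestion cost of serving a mass $q$ is smallest when all bands carry the same load. That cost is $C(q)=(B+W)h\big(q/(B+W)\big)$. Let $\Phi=R-C$, a strictly concave function.

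A monopolist holding all the spectrum serves $Q_m=\arg\max\Phi$ and earns $\Phi(Q_m)$. A planner serves the mass $Q_o>Q_m$ with $P(Q_o)=C'(Q_o)$ and obtains the first-best welfare
$$SW_{\rm opt}=CS(Q_o)+\Phi(Q_o).$$
This is at least the equilibrium welfare under the best $\alpha$, which is the benchmark in [1].

**Lemma 1.**

(a) $SW_{\rm opt}\le2\Phi(Q_m)$.

(b) Let $\gamma\in[\frac12,1]$. If an outcome has $Q\ge Q_m$ and $\Pi\ge\gamma\,\Phi(\min\{Q,Q_o\})$, then
$$\frac{SW}{SW_{\rm opt}}\ge\frac{2\gamma}{3},\qquad\text{and}\qquad \frac{SW}{SW_{\rm opt}}\ge\frac14+\frac\gamma2\ \text{ if $P$ is linear.}\tag{1}$$

The proof uses the standard device of replacing concave demand by a tangent line (cf. [7]). Most of our work goes into showing that a profit-maximizing $\alpha$ meets the two conditions in (b).

## III. Competition with fixed $\alpha$

Write $y=(1-\alpha)Q$ and $v=\alpha Q$ for the licensed and unlicensed traffic, and $\ell=y/B$ and $w=v/W$ for the average loads. We regard
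$$T=Bt(\ell),\quad U=Wt(w),\quad S=Z(Q)+U,\quad J=R(Q)-Bh(\ell)-Wh(w)$$
as functions of $(y,v)$, for $y>0$ and $v\ge0$. Each $\alpha$ corresponds to a ray in this quadrant. The function $J$ is the total profit when $x_i=\beta_iQ$ for all $i$.

### A. Linear congestion and unequal SPs

Define
$$\tau=\frac{S}{T+S},\quad f_i=\frac{1-\tau\beta_i}{2-\tau\beta_i},\quad F=\sum_i\beta_if_i,\quad G=\sum_i\beta_if_i(1-f_i).$$

**Lemma 2.** Let $g(z)=z$. For each $\alpha\in[0,1)$ there is a unique pure equilibrium. Its total mass $Q(\alpha)$ is the unique positive solution of $R-U=T/F$, and is continuously differentiable in $\alpha$. Moreover, $x_i=\beta_if_iQ/F$ and $\Pi=TG/F^2$.

### B. Convex congestion and identical SPs

With nonlinear congestion, pricing games of this kind can lack pure equilibria [5], [10]. We therefore prove existence directly under the growth condition
$$g'(\sigma z)\le\sigma^{M-1}g'(z)\quad\text{for all }\sigma\ge1,\ z>0.\tag{2}$$
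It holds for $z^d$ with $1\le d\le M$, and for polynomials with nonnegative coefficients and degree at most $M$. Existence conditions for a related model appear in [11].

**Lemma 3.** Let $B_i=B/M$ for all $i$. For each $\alpha\in[0,1)$ there is at most one symmetric pure equilibrium, and it satisfies $\Pi=J=K_M$, where
$$K_M=T+\Big(\frac MS+\frac{M-1}{T}\Big)^{-1}.$$
Under (2), this equilibrium exists.

### C. Comparison with the unbundled and monopoly cases

For linear demand and congestion, Theorem 9 of [1] states that bundling with small $\alpha$ raises each incumbent's profit. The next result bounds the profit available from a well-chosen $\alpha$ in the general model. Mixed equilibria exist by Glicksberg's theorem, since payoffs are continuous and prices can be restricted to $[0,P(0)]$.

**Theorem 1.** Let $g$ and $B_1,\dots,B_M$ be arbitrary, and let $\gamma=d/(d+1)$.

(a) If $W\ge B$, there is an $\alpha$ at which every SP earns at least $\gamma W/B$ times its unbundled profit, in every pure or mixed equilibrium.

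(b) If $Bt(Q_m/B)\ge\gamma\Phi(Q_m)$, there is an $\alpha$ at which each SP $i$ earns at least $\beta_i\gamma\Phi(Q_m)$, in every pure or mixed equilibrium.

For fixed $P$, $g$ and $W$, the condition in (b) holds for all small $B$. So when licensed spectrum is scarce, bundling secures at least half of the monopoly profit, however many SPs compete.

## IV. Controllable $\alpha$

The SPs now choose a common $\alpha^*$ to maximize the equilibrium profit $\Pi(\alpha)$, and then compete in prices. For identical SPs this is the rule used in [1].

A maximizer exists in the settings of Theorems 2 and 3 below. Indeed, $\Pi(\alpha)$ is continuous, positive and at most a constant times $T$, and $T\to0$ as $\alpha\to1$ because $Q\le q_0$.

### A. Linear congestion and unequal SPs

Let $\gamma_M\in(\frac12,1)$ be the solution of
$$\gamma_M+\frac1{\gamma_M}=\frac52-\frac1{2M}.\tag{3}$$

**Theorem 2.** Let $g(z)=z$, and let $M\ge2$, $W$ and $B_1,\dots,B_M$ be arbitrary. Every profit-maximizing $\alpha^*$ satisfies $\alpha^*\le W/(B+W)$, $Q(\alpha^*)\ge Q_m$ and
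$$\frac{SW(\alpha^*)}{SW_{\rm opt}}\ge\frac{2\gamma_M}{3}>\frac13 .$$
If $P$ is linear, then
$$\frac{SW(\alpha^*)}{SW_{\rm opt}}\ge\frac14+\frac{\gamma_M}{2}>\frac12 .$$

Thus the SPs never send a larger share of traffic to the unlicensed band than the planner would, and customers do at least as well as under monopoly.

For $P(q)=1-q$ we have $SW_{\rm opt}=\frac{B+W}{2(B+W+2)}$, which gives the following.

**Corollary 1.** If $P(q)=1-q$ and $g(z)=z$, then for all $M$, $W$ and $B_1,\dots,B_M$,
$$SW_{\rm opt}-SW(\alpha^*)<\frac14\cdot\frac{B+W}{B+W+2}.$$

So the bound 1/4, found in [1] for a symmetric double limit, holds in every finite linear market.

### B. Convex congestion and identical SPs

**Theorem 3.** Let $B_i=B/M$ for all $i$, and let $d\le M$. Suppose that a symmetric pure equilibrium exists for every $\alpha\in[0,1)$, as it does under (2), and that it is the one played. Then every profit-maximizing $\alpha^*$ satisfies $Q(\alpha^*)\ge Q_m$ and
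$$\frac{SW(\alpha^*)}{SW_{\rm opt}}\ge\frac{2d}{3(d+1)}\ge\frac13 .$$
If $P$ is linear, the ratio is at least $\frac{3d+1}{4(d+1)}\ge\frac12$.

### C. Social welfare gap in large markets

Let $q_R$ maximize $R$, and let $q_B$ solve $P(q)=h'(q/B)$. Put $Q_\infty=\max\{q_R,q_B\}$, and define $\ell_\infty>0$ by $B\ell_\infty h'(\ell_\infty)=R(Q_\infty)$.

**Theorem 4.** Fix $P$, $B$ and a function $g$ satisfying (2) for all large $M$. For identical SPs playing the symmetric equilibrium, as $M,W\to\infty$ at any relative rate,
$$SW_{\rm opt}-SW(\alpha^*)\ \longrightarrow\ \int_{Q_\infty}^{q_0}P(q)\,dq+Bh(\ell_\infty).$$

The first term is the value of the customers left unserved. The second is the congestion cost that the SPs keep on the licensed bands. For $P(q)=1-q$ and $g(z)=z$, we have $Q_\infty=\max\{\frac12,\frac B{B+2}\}$, and the limit equals
$$\frac{1-Q_\infty}2=\frac1{2+\max\{2,B\}}.$$
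This is the formula of [1, Theorem 14].

**Corollary 2.** For every $d\ge1$ and $g(z)=z^d$, neither $\frac{2d}{3(d+1)}$ nor $\frac{3d+1}{4(d+1)}$ in Theorem 3 can be replaced by a larger constant independent of $M$. In particular, the constants 1/3 and 1/2 in Theorem 2 are best possible.

For unequal SPs with nonlinear congestion we have only a partial result. Under the scarcity condition of Theorem 1(b), and for any selection of equilibria, a profit-maximizing $\alpha$ yields expected profit at least $\Phi(Q_m)/2$. By Lemma 1(a), its expected welfare is then at least $SW_{\rm opt}/4$.

## V. Numerical results

The table lists the guarantees of Theorem 2, rounded down.

| $M$ | 2 | 3 | 5 | 10 | $\infty$ |
|---|---|---|---|---|---|
| Concave demand | 0.406 | 0.377 | 0.357 | 0.344 | 1/3 |
| Linear demand | 0.554 | 0.532 | 0.518 | 0.508 | 1/2 |

We do not claim that the entries for finite $M$ are exact. For comparison, the formulas of [1] give a ratio of about 0.589 for two identical SPs with linear demand, small $B$ and $W\to\infty$.

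## VI. Conclusion

We bounded the welfare lost when incumbents choose a common unlicensed share for their joint profit. With linear congestion, the worst-case efficiency over all market sizes and bandwidths is exactly 1/3 for concave demand and 1/2 for linear demand. For identical SPs we found the corresponding constants for power congestion.

A sharp bound for unequal SPs with nonlinear congestion remains open. We have also not treated entrants, or the game proposed in [1] in which each SP chooses its own $\alpha$.

## References

[1] X. Wang and R. A. Berry, "The impact of bundling licensed and unlicensed wireless service," arXiv:1801.01989, 2018.

[2] T. Nguyen, H. Zhou, R. A. Berry, M. L. Honig and R. Vohra, "The cost of free spectrum," *Operations Research*, 2016.

[3] X. Wang and R. A. Berry, "Price competition with LTE-U and WiFi," arXiv:2001.01388, 2020.

[4] Q. Zai and R. Berry, "Learning market competition in shared spectrum: A multi-agent reinforcement learning approach," arXiv:2609.17754, 2026.

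[5] D. Acemoglu and A. Ozdaglar, "Competition and efficiency in congested markets," *Mathematics of Operations Research*, 2007.

[6] A. Hayrapetyan, É. Tardos and T. Wexler, "A network pricing game for selfish traffic," *Distributed Computing*, 2007.

[7] A. Ozdaglar, "Price competition with elastic traffic," *Networks*, 2008.

[8] B. De Borger and K. Van Dender, "Prices, capacities and service quality in a congestible Bertrand duopoly," working paper, 2005.

[9] G. Perakis and W. Sun, "Efficiency analysis of Cournot competition in service industries with congestion," *Management Science*, 2014.

[10] T. Harks, M. Schröder and D. Vermeulen, "Toll caps in privatized road networks," arXiv:1802.10514, 2018.

[11] R. Johari, G. Y. Weintraub and B. Van Roy, "Investment and market structure in industries with congestion," *Operations Research*, 2010.

[12] D. M. Kreps and J. A. Scheinkman, "Quantity precommitment and Bertrand competition yield Cournot outcomes," *Bell Journal of Economics*, 1983.

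## Appendix A. Proof of Lemma 1

Take $q\in[Q_m,Q_o]$, and put $k=-P'(q)$ and $\Delta=P(q)-C'(q)$. Then $0\le\Delta\le kq$. Also $q\Delta\le\Phi(q)$, because $C(q)\le qC'(q)$. For $x\ge q$ we have $P(x)-C'(x)\le\Delta-k(x-q)$. Hence
$$L:=SW_{\rm opt}-CS(q)-\Phi(q)\le\frac{\Delta^2}{2k}\le\min\Big\{\frac{\Phi(q)}2,\frac{kq^2}2\Big\}.$$

(a) At $q=Q_m$ we have $\Delta=kq$, so concavity of $P$ gives $CS(q)\le kq^2/2\le\Phi(q)/2$. Thus $SW_{\rm opt}\le2\Phi(Q_m)$.

(b) Take $q=\min\{Q,Q_o\}$. Then $SW\ge CS(q)+\gamma\Phi(q)$ and $SW_{\rm opt}\le CS(q)+\frac32\Phi(q)$, which gives the first bound.

If $P$ is linear, then $CS(q)=kq^2/2$. So $A_1=CS(q)-L$ and $A_2=\Phi(q)-2L$ are nonnegative, as is $L$, and
$$SW_{\rm opt}=A_1+A_2+4L,\qquad SW\ge A_1+\gamma A_2+(1+2\gamma)L.$$
The second bound follows because $(1+2\gamma)/4\le\gamma\le1$. ∎

## Appendix B. Proofs of Lemmas 2 and 3

Fix $\alpha<1$ and set
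$$P_\alpha(Q)=P(Q)-\alpha g(\alpha Q/W),\qquad c_i(x)=(1-\alpha)g\big((1-\alpha)x/B_i\big).$$
The slope $s=-P_\alpha'(Q)=S/Q^2$ is positive and nondecreasing in $Q$. The Wardrop conditions read
$$x_i=c_i^{-1}\big((u-p_i)^+\big),\qquad u=P_\alpha\Big(\sum_ix_i\Big).$$
By monotonicity they have a unique solution, which is continuous in the prices. Raising $p_i$ weakly raises $u$ and every $x_j$ with $j\ne i$, and weakly lowers $x_i$.

An SP charging zero has customers. Otherwise $u\le0$, so $Q=0$ and $u=P(0)>0$, a contradiction. By continuity a small positive price earns a positive profit. Hence all prices and masses are positive in a pure equilibrium.

Given its rivals' prices, we may view SP $i$ as choosing its mass $x$ and charging $u_i(x)-c_i(x)$. Here $u_i$ is the decreasing function obtained by inverting
$$x=P_\alpha^{-1}(u)-\sum_{j\ne i}c_j^{-1}\big((u-p_j)^+\big).\tag{4}$$
The first-order condition takes the familiar form (cf. [5], [7])
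$$p_i=x_i\Big[c_i'(x_i)+\Big(\frac1s+\sum_{j\ne i}\frac1{c_j'(x_j)}\Big)^{-1}\Big].\tag{5}$$

**Proof of Lemma 2.** Let $a=(1-\alpha)^2/B$. Then $c_i(x)=ax/\beta_i$, $T=aQ^2$ and $\tau=s/(a+s)$. The right side of (4) is concave and decreasing in $u$, so $u_i$ is concave and decreasing. Profit is therefore concave in $x$, and (5) is also sufficient.

Condition (5) becomes $p_i=ax_i/\big(\beta_i(1-\tau\beta_i)\big)$. Together with $u=p_i+ax_i/\beta_i$, it gives
$$x_i=\beta_if_iu/a,\qquad p_i=(1-f_i)u.$$
Summing over $i$, equilibria correspond to positive solutions of
$$P_\alpha(Q)-aQ/F=0.\tag{6}$$
Now $F$ decreases in $\tau$, and $\tau$ is nondecreasing in $Q$. So the left side of (6) has a strictly negative derivative in $Q$. It is positive at $0$ and negative at $q_0$. The solution is therefore unique, and is continuously differentiable in $\alpha$ by the implicit function theorem.

Multiplying (6) by $Q$ gives $R-U=T/F$. Finally, $\Pi=uQG/F=TG/F^2$. ∎

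The next lemma is used for Lemma 3 and again later. Along each ray, $J$ is concave in $Q$ and
$$Q\,\frac{dJ}{dQ}=J-T-S.\tag{7}$$

**Lemma 4.** Let $K$ be either $T$ or $K_M$. On each ray, $J=K$ has exactly one positive solution, which is continuous in $\alpha$. The common value there is the maximum of $\min\{J,K\}$ on the ray.

*Proof.* Along the ray, $J/Q$ strictly decreases from $P(0)$ and becomes negative. Both $T/Q$ and $S/Q$ strictly increase from $0$, and hence so does $K/Q$. This gives a unique crossing, continuous in $\alpha$.

Before the crossing, $K$ is below the common value. At the crossing, (7) gives $Q\,dJ/dQ=K-T-S<0$. By concavity, $J$ is below the common value after the crossing. ∎

**Proof of Lemma 3.** All the $c_i$ equal one function $c$, and $Q^2c'(Q/M)=MT$. At a symmetric point, (5) multiplied by $Q$ is $J=K_M$. By Lemma 4 there is exactly one candidate. We mark its values with a star, so each SP serves $x^*$.

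Assume (2). Let one SP deviate to $x=\sigma x^*$, and let $\xi$ be the resulting mass of each rival. The deviator's marginal profit is
$$\mu(x)=u_i(x)-c(x)-xc'(x)-x\eta(x),\qquad \eta=-u_i'\ge0 .$$
Here $\eta=\big(1/s+(M-1)/c'(\xi)\big)^{-1}$ while $\xi>0$. Profit is continuous, with at most one kink, where $\xi$ reaches zero. We have $\mu(x^*)=0$. As $x$ grows, $u_i$ and $\xi$ fall while the total mass rises. Put $\lambda=(M-\sigma)/(M-1)$.

If $0<\sigma<1$, then $s\le s^*$ and $x^*\le\xi\le\lambda x^*$. By (2) and the AM–GM inequality,
$$c'(\xi)\le\lambda^{M-1}c'(x^*)\le c'(x^*)/\sigma .$$
Hence $x\eta\le x^*\eta^*$, and so $\mu(x)\ge0$.

If $1<\sigma<2$, then $s\ge s^*$ and $\xi\ge\lambda x^*>0$. By (2) and Bernoulli's inequality,
$$c'(\xi)\ge\lambda^{M-1}c'(x^*)\ge(2-\sigma)c'(x^*).$$
Hence $x\eta\ge(2-\sigma)x^*\eta^*$, which also holds trivially for $\sigma\ge2$. Since $xc'(x)\ge\sigma x^*c'(x^*)$ and $\eta^*\le c'(x^*)$, for all $\sigma>1$ we get
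$$\mu(x)\le(\sigma-1)x^*\big(\eta^*-c'(x^*)\big)\le0 .$$
So $x^*$ is a global best response. ∎

## Appendix C. Proof of Theorem 1

Throughout, $\gamma=d/(d+1)$. If $\ell\ge w$, then $Wh(w)\le C(Q)$. Since $Bh(\ell)\le T/d$, it follows that
$$J\ge\Phi(Q)-T/d\qquad\text{whenever }\ell\ge w.\tag{8}$$

**Lemma 5.** If $0<\pi\le\min\{\gamma\Phi(q),Bt(q/B)\}$, then some point with $y+v=q$ has $\min\{J,T\}\ge\pi$.

*Proof.* At $\ell=w$ we have $J=\Phi(q)\ge\pi$. If $T\ge\pi$ there, we are done. Otherwise, move traffic to the licensed bands until $T=\pi$. This is possible because $Bt(q/B)\ge\pi$. Then (8) gives $J\ge\pi/\gamma-\pi/d=\pi$. ∎

**Lemma 6.** If $\min\{J,T\}\ge\pi$ at some point on the ray of $\alpha$, then each SP $i$ earns at least $\beta_i\pi$ in every mixed equilibrium at $\alpha$.

*Proof.* We adapt the standard Bertrand–Edgeworth argument that prices do not fall below the competitive level (cf. [12]). Let $Q^c$ solve $J=T$ on the ray, and let $T^c$ be the common value. By Lemma 4, $T^c\ge\pi$.

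Put $p^c=T^c/Q^c$. If all SPs charge $p^c$, then SP $i$ serves $x_i^c=\beta_iQ^c$, and $p^c=x_i^cc_i'(x_i^c)$. At a lower common price, each SP serves strictly more.

Let $\underline p$ be the lowest point in the supports of the equilibrium strategies, attained by SP $i$. Suppose $\underline p<p^c$. By continuity and monotonicity, there is $p'\in(\underline p,p^c)$ at which SP $i$ serves more than $x_i^c$ whenever all its rivals charge at least $\underline p$.

Fix such rival prices and any $p\in[\underline p,p')$. Let $x\ge x'>x_i^c$ be the masses of SP $i$ at $p$ and $p'$. Since $u$ is nondecreasing in $p_i$,
$$p'-p\ge c_i(x)-c_i(x')\ge c_i'(x')(x-x').$$
Using $x'c_i'(x')\ge p^c>p$, we obtain
$$p'x'-px\ge(p'-p)\Big(x'-\frac p{c_i'(x')}\Big)>0 .$$
But SP $i$ puts positive probability on $[\underline p,p')$, a contradiction.

All prices are therefore at least $p^c$. By charging $p^c$, any SP $i$ secures $p^cx_i^c=\beta_iT^c\ge\beta_i\pi$. ∎

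Part (b) of the theorem follows from Lemmas 5 and 6 with $q=Q_m$ and $\pi=\gamma\Phi(Q_m)$.

For (a), let $\bar q$ solve $P(\bar q)=g(\bar q/W)$. Put $\bar P=P(\bar q)$ and define $z_0$ by $h'(z_0)=\bar P$. When unlicensed service is free, the total mass satisfies $P(Q)\le g(Q/W)$. So $Q\ge\bar q$ and $P(Q)\le\bar P$. The unbundled profit of SP $i$ is therefore at most
$$\max_x\,x\big(\bar P-g(x/B_i)\big)=B_it(z_0).$$

Take $q=Wz_0$. Since $h'\ge g$, we have $q\le\bar q$, and hence
$$\Phi(q)\ge q\big(\bar P-g(z_0)\big)=Wt(z_0).$$
Since $W\ge B$, we also have $Bt(q/B)\ge qz_0g'(z_0)=Wt(z_0)$. Lemmas 5 and 6 with $\pi=\gamma Wt(z_0)$ now give SP $i$ at least $(\gamma W/B)\,B_it(z_0)$. ∎

## Appendix D. Proof of Theorem 2

Here $T=\ell y$ and $U=wv$. Define
$$N(T,S)=T/F,\qquad K(T,S)=TG/F^2 .$$
Both are homogeneous of degree one. In equilibrium, $R-U=N$ and $\Pi=K$. Subscripts $T$, $S$, $y$ and $v$ denote partial derivatives.

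### Step 1: inequalities valid for all bandwidths

**Lemma 7.** We have $0<K_S\le K_T$. Moreover, $Y_0:=N_T-K_TN_S/K_S$ satisfies
$$\frac{N-S}{2T}\le Y_0\le1 .$$

*Proof.* Write $\langle\cdot\rangle$ for the average with weights $\beta_i$. Put
$$\theta=\frac TS=\frac{1-\tau}\tau,\qquad r_i=\tau\beta_i,\qquad \varphi_i=(1-f_i)(1-2f_i).$$
Then $0<f_i<\frac12$, $r_i(1-f_i)=1-2f_i$ and $S\,\partial f_i/\partial S=-(1-\tau)\varphi_i$. Also $F/2<G\le F(1-F)$, the second inequality by Jensen's inequality.

The elasticities $n=SN_S/N$ and $m=SK_S/K$ are
$$n=(1-\tau)\frac{\langle\varphi\rangle}F,\qquad m=(1-\tau)\langle\varphi\zeta\rangle,\qquad\text{where }\ \zeta_i=\frac2F-\frac{1-2f_i}G>0 .$$
In particular, both are positive.

Since $f_i/(1-2f_i)=(1-r_i)/r_i\ge\theta$, we have $\theta\varphi_i\le f_i(1-f_i)$. Therefore
$$\frac m\tau\le\langle f(1-f)\zeta\rangle=1+\frac{2G}F-\frac{2\langle f(1-f)^2\rangle}G\le1,$$
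where the last step is the Cauchy–Schwarz inequality $G^2\le F\langle f(1-f)^2\rangle$. By homogeneity, $K_T=(1-m)K/T$. So $m\le\tau$ is equivalent to $K_S\le K_T$.

Homogeneity also gives $Y_0=(1-n/m)/F$. Further,
$$\frac mn=2-\frac FG\,\chi,\qquad\text{where }\ \chi=\frac{\langle\varphi(1-2f)\rangle}{\langle\varphi\rangle}.$$

Both $\varphi_i$ and $1-2f_i$ decrease in $f_i$, so Chebyshev's sum inequality gives $\chi\ge1-2F$. Hence
$$\frac mn\le2-\frac{1-2F}{1-F}=\frac1{1-F},$$
which is $Y_0\le1$.

For the lower bound, let $f_1$ be the smallest of the $f_i$. Then
$$\tau(\theta+F)=1-\sum_i(1-2f_i)\le2f_1,\qquad \tau G=\sum_if_i(1-2f_i)\ge f_1(1-2f_1).$$
Thus $\chi\le1-2f_1\le2G/(\theta+F)$, and so $m/n\ge2\theta/(\theta+F)$. This gives
$$Y_0\ge\frac12\Big(\frac1F-\frac1\theta\Big)=\frac{N-S}{2T}.\qquad∎$$

### Step 2: location of the maximizer

Let $H=R-U-N$, so the equilibria form the curve $H=0$. Consider the point of this curve given by $\alpha^*$. Along its ray, the derivative of $H$ is negative by the discussion of (6), and the derivative of $K$ is positive by Lemma 7. Choose $\nu>0$ so that $\Lambda=H+\nu K$ has zero derivative along the ray at this point:
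$$(1-\alpha^*)\Lambda_y+\alpha^*\Lambda_v=0 .$$
On the equilibrium curve $\Lambda=\nu\Pi(\alpha)$, so $\nu\Pi'(\alpha^*)=Q(\Lambda_v-\Lambda_y)$. Optimality gives $\Pi'(\alpha^*)\le0$, with equality if $\alpha^*>0$. Hence $\Lambda_y=0$ and $\Lambda_v\le0$, with equality if $w>0$.

Put $X=N_S-\nu K_S$ and $Y=N_T-\nu K_T$. Then
$$\Lambda_y=R'-2\ell Y-Z'X,\qquad \Lambda_v=R'-2w-(Z'+2w)X .$$
It follows that
$$R'-2w\le(Z'+2w)X,\qquad \ell Y\le w(1+X),\tag{9}$$
and both are equalities if $w>0$. Also $Y=Y_0+\kappa X$, where $\kappa=K_T/K_S\ge1$. Finally, $Z'\ge-2QP'>0$ by concavity of $P$.

*We claim that $R'\le2w$.* Suppose not. Then $X>0$ by (9), and
$$N-S=QR'-2U>2w(Q-v)=2wy .$$
By Lemma 7, $w/\ell<(N-S)/(2T)\le Y_0$. On the other hand, $Y_0\le1\le\kappa$ gives $Y\ge Y_0(1+X)$, so (9) yields $w/\ell\ge Y_0$. This is a contradiction.

*We claim that $w\le\ell$.* We may assume $w>0$, so that (9) holds with equality. The first claim gives $X\le0$. Moreover,
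$$(Z'+2w)(1+X)=R'+Z'\ge P-QP'>0,$$
so $1+X>0$. Since $Y=Y_0+\kappa X\le1+X$, we get $w/\ell=Y/(1+X)\le1$.

The second claim says that $\alpha^*\le W/(B+W)$. The two claims together give $R'\le2w\le2Q/(B+W)=C'(Q)$. Hence $Q(\alpha^*)\ge Q_m$.

### Step 3: a lower bound on profit

**Lemma 8.** If $\alpha\le W/(B+W)$ and $Q(\alpha)\ge Q_m$, then $\Pi(\alpha)\ge\gamma_M\Phi(Q(\alpha))$.

*Proof.* The first hypothesis gives $U\le C$, so $\Phi\le N$. The second gives $R-Z\le2C$, so
$$\Phi\le\frac{R+Z}2=\frac{N+S}2 .$$
Write $\gamma=\gamma_M$ and $\rho=\Pi/N=G/F>\frac12$. If $\rho\ge\gamma$ we are done, so assume $\rho<\gamma$.

We have $\rho=\sum_i(x_i/Q)/(2-r_i)$, and $x_i$ is proportional to $r_i(1-r_i)/(2-r_i)$. Since $r_i+r_j<1$ for $i\ne j$, the products $r_i(1-r_i)$ are ordered like the $r_i$, and hence so are the $x_i$. Chebyshev's and Jensen's inequalities give
$$\rho\ge\frac1M\sum_i\frac1{2-r_i}\ge\frac1{2-\tau/M}.$$
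Equivalently, $\tau\le M(2\rho-1)/\rho$.

Equation (3) can be written as $M-(2M-1)\gamma=M(1-\gamma)(2\gamma-1)$, and this quantity is positive. Using $F\le1-\rho$, we obtain
$$\frac SN=\frac{F\tau}{1-\tau}\le\frac{M(2\rho-1)(1-\rho)}{M-(2M-1)\rho}\le\frac{2\rho-1}{2\gamma-1}\le\frac{2\rho}\gamma-1 .$$
The second inequality holds because $(1-\rho)/(M-(2M-1)\rho)$ increases in $\rho$ on $[\frac12,\gamma]$. The third is affine in $\rho$ and holds at both ends of that interval. Therefore $\Phi\le(N+S)/2\le\rho N/\gamma=\Pi/\gamma$. ∎

### Step 4: conclusion

If $Q(\alpha^*)\le Q_o$, then Step 2 and Lemma 8 give $\Pi(\alpha^*)\ge\gamma_M\Phi(Q(\alpha^*))$.

Suppose instead that $Q(\alpha^*)>Q_o$. At $\alpha=0$, equation (6) gives $P(Q)=Q/(BF)>2Q/B>C'(Q)$, so $Q(0)<Q_o$. By continuity, $Q(\alpha')=Q_o$ for some $\alpha'<\alpha^*$. Lemma 8 applies at $\alpha'$, so $\Pi(\alpha^*)\ge\Pi(\alpha')\ge\gamma_M\Phi(Q_o)$.

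In both cases, Lemma 1(b) applies with $\gamma=\gamma_M$. ∎

## Appendix E. Proof of Theorem 3

Put $\gamma=d/(d+1)$ and $\Pi^*=\Pi(\alpha^*)$. By Lemmas 3 and 4,
$$\min\{J,K_M\}\le\Pi^*\quad\text{at every point }(y,v).\tag{10}$$
Below, $Q$, $\ell$, $w$ and $T$ refer to the equilibrium at $\alpha^*$, where $J=K_M=\Pi^*$. We prove three inequalities. Together with Lemma 1(b), they give the theorem.

*(i) $Q\ge Q_m$.* Suppose $R'(Q)>h'(\min\{\ell,w\})$. Then adding a little traffic to the less loaded band strictly increases both $J$ and $K_M$, contradicting (10). So $R'(Q)\le h'(\min\{\ell,w\})\le C'(Q)$.

*(ii) $\Pi^*\ge\gamma\Phi(Q_o)$.* With $z=Q_o/(B+W)$, we have
$$0<\Phi(Q_o)=Q_ozg'(z)\le Bt(Q_o/B).$$
Apply Lemma 5 with $q=Q_o$ and $\pi=\gamma\Phi(Q_o)$. Since $K_M\ge T$ at every point, (10) gives the claim.

*(iii) $\Pi^*\ge\gamma\Phi(Q)$.* If $\ell\ge w$, this follows from (8) and $T\le\Pi^*$. So let $\ell<w$, and suppose that $\Phi(Q)>(1+1/d)\Pi^*$.

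By (i), $\Phi$ strictly decreases beyond $Q$, and it tends to $-\infty$. Choose $q>Q$ with $\Phi(q)=\Pi^*$, and put $\delta=1-Q/q$. Let $\hat T$, $\hat S$ and $\hat K$ be the values of $T$, $S$ and $K_M$ at the point with total mass $q$ and equal loads. On the ray of equal loads, $J=\Phi$.

It suffices to show that $\hat K>\Pi^*$, because a slightly smaller mass on this ray then violates (10). This is immediate if $\hat T\ge\Pi^*$, so assume $\hat T<\Pi^*$. Concavity of $\Phi$ and (7) give
$$\frac{\Pi^*}d<\Phi(Q)-\Phi(q)\le-\delta q\Phi'(q)=\delta(\hat S+\hat T-\Pi^*)<\delta\hat S .$$
Since $d\le M$, we get $\hat S>\Pi^*/(M\delta)$.

Next, $\ell<Q/(B+W)$ implies $T\le(1-\delta)\hat T$. Also $\Pi^*=K_M<MT/(M-1)$. Hence $\hat T>(M-1)\Pi^*/(M(1-\delta))$. Substituting both bounds,
$$\hat K>\frac{\Pi^*}M\Big[\frac{M-1}{1-\delta}+\frac1{1+(M-1)\delta}\Big]\ge\Pi^* .$$
The last step holds because the bracket is the sum of the reciprocals of $M$ positive numbers whose sum is $M$. ∎

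## Appendix F. Proofs of Theorem 4 and Corollary 2

**Proof of Theorem 4.** Uniformly over points with $Q\le q_0$, we have $Wh(w)\le q_0g(q_0/W)\to0$ and $0\le K_M-T\le T/(M-1)\to0$. Also $SW_{\rm opt}\to\int_0^{q_0}P$.

Since $Q_\infty\ge q_B$, we have $R(Q_\infty)\le Q_\infty h'(Q_\infty/B)$, and so $B\ell_\infty\le Q_\infty$. Apply (10) at $y=B\ell_\infty$, $v=Q_\infty-y$. Both $J$ and $K_M$ tend to $Bt(\ell_\infty)$ there. Hence $\liminf\Pi(\alpha^*)\ge Bt(\ell_\infty)$.

Let $(Q,\ell)$ be a limit point of the profit-maximizing equilibria. The limiting profit is $Bt(\ell)$, so $\ell\ge\ell_\infty$. The equation $J=K_M$ gives
$$R(Q)=B\ell h'(\ell)\ge R(Q_\infty).$$
Since $0<B\ell\le Q$, it also gives $P(Q)\le h'(Q/B)$, that is, $Q\ge q_B$. But $Q_\infty$ is the unique maximizer of $R$ on $[q_B,\infty)$. So $(Q,\ell)=(Q_\infty,\ell_\infty)$, and
$$SW(\alpha^*)\to\int_0^{Q_\infty}P(q)\,dq-Bh(\ell_\infty).\qquad∎$$

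**Proof of Corollary 2.** Let $g(z)=z^d$ and $\gamma=d/(d+1)$. Take $B$ small enough that $Q_\infty=q_R$. Then $Bh(\ell_\infty)=R(q_R)/(d+1)$, and by Theorem 4 the welfare ratio tends to
$$\frac{CS(q_R)+\gamma R(q_R)}{\int_0^{q_0}P(q)\,dq}.$$
For $P(q)=1-q$, this equals $\frac14+\frac\gamma2=\frac{3d+1}{4(d+1)}$.

For concave demand, take
$$P_\varepsilon(q)=-\varepsilon\log\big(e^{-1/\varepsilon}+e^{-(2-q)/\varepsilon}\big).$$
For small $\varepsilon$ this meets the assumptions of Section II, and it converges uniformly to $\min\{1,2-q\}$ as $\varepsilon\to0$. Hence $q_R\to1$, $CS(q_R)\to0$, $R(q_R)\to1$ and $\int_0^{q_0}P_\varepsilon\to\frac32$. The ratio tends to $\frac{2\gamma}3=\frac{2d}{3(d+1)}$. ∎
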